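\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\aopt}{\mathfrak{a}_{\mathrm{opt}}}
\newcommand{\ts}{\theta_\star}
\newcommand{\Gs}{\Gamma_\star}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\Phiopt}{\Phi_{\mathrm{opt}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
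\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\tople}{\textsc{Tople}}

\title{A Short Proof of Task-Optimal Exploration\\ in Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that probes an unknown linear system before making a decision should spend its input energy on the parameters that affect the decision. Wagenmaker, Simchowitz and Jamieson determined the best excess risk such an agent can attain, and showed that their algorithm \tople{} attains it. We give a short, self-contained proof of both halves of this theorem, for the same algorithm and under the same assumptions. The proof rests on one matrix, the gradient of the experiment design objective at its optimum. This matrix bounds the information that any power-constrained policy can collect. It also shows that, under any nearly optimal sequence of designs, the task-relevant error of least squares is close to a single martingale. No reduction of general policies to periodic ones is needed, and the empirical covariance need not concentrate around a fixed matrix. The argument improves both leading constants, removes the dimension from the logarithm in the upper bound, and localizes the lower bound to a ball of radius $O(T^{-1/2})$.
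\end{abstract}

\section{Introduction}

A model of a dynamical system is usually learned for a purpose, such as computing a controller. Errors in some of its parameters are then expensive, while errors in others hardly matter, and a good experiment takes this into account. Wagenmaker, Simchowitz and Jamieson \cite{WSJ} made this precise for stable linear systems and smooth tasks. Their main theorem identifies a constant $\Phiopt$, depending on the system, the task and the input budget, such that the optimal excess risk after $T$ steps is of order $\sigma_w^2\Phiopt/T$. The lower bound covers every feedback policy. The upper bound is achieved from a single trajectory by an efficient algorithm, \tople.

The original proof is long, largely because it compares entire covariance matrices. The lower bound replaces an arbitrary policy by a periodic one, using truncation and Carath\'eodory's theorem, and then passes to steady state and to an infinite horizon. The upper bound develops a theory of sequential open-loop policies, with an excitation bound, concentration of the empirical covariance around its mean, and self-normalized regression in general norms. We ask how much of this is needed:
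\begin{quote}
\emph{Q1. What must be known about an arbitrary policy in order to bound its risk from below?\\[4pt]
Q2. What must be known about adaptively collected data in order to bound the risk of least squares from above?\\[4pt]
Q3. How can this be checked when each input depends on earlier noise?}
\end{quote}
The design objective has the form $f(\Gamma)=\tr(H\Gamma^{-1})$, where $\Gamma$ is a state-input covariance. Let $-Q$ be its gradient at an optimal design. For Q1, the single number $\tr(Q\Gamma)$ suffices. It is the output energy of a linear filter, so Plancherel's theorem bounds it, with or without feedback. For Q2, the two numbers $f(\Gh)$ and $\tr(Q\Gh)$ control the leading term, where $\Gh$ is the empirical covariance. For Q3, the inputs that \tople{} designs all lie in one fixed space of signals of dimension $O(T^{1/4})$, and the noise is nearly orthogonal to that whole space.

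\subsection{Main Contributions}
\begin{enumerate}
\item We derive the lower bound, and the comparison of \tople's design problem with the best feedback policy, from one scalar inequality (Proposition~\ref{prop:cert}).
\item We show that near-optimality of the designs is itself enough to control least squares (identity \eqref{eq:gap}). This holds even if the task Hessian is singular, when the optimal covariance need not be unique.
\item We compute the empirical covariance of \tople{} without conditioning on its past choices (Lemma~\ref{lem:cov}).
\end{enumerate}
Beyond elementary analysis and probability, we use only the Hanson--Wright inequality and, for the running time, the convergence rate of the Frank--Wolfe method. Both are stated where they are used. No result of \cite{WSJ} is assumed.

\subsection{Task-Specific Pure Exploration}
Let $z_t=(x_t,u_t)\in\R^{d}$ collect the state and the input, with $d=d_x+d_u$. A system $\theta=[A\ B]\in\R^{d_x\times d}$ has $d_\theta=d_xd$ parameters and evolves as
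\[
x_{t+1}=\theta z_t+w_t,\qquad z_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_w^2I).
\]
For $t=1,\dots,T$, a policy $\pi$ chooses $u_t$ from $(x_{1:t},u_{1:t-1})$ and a private random seed. It belongs to $\Pi_{\gamma^2}$ if $\E_{\theta,\pi}\sum_{t=1}^T\|u_t\|^2\le T\gamma^2$ for every $\theta$. After seeing $(x_{1:T+1},u_{1:T})$, the learner outputs a decision $\widehat\fa\in\R^{d_\fa}$. Given a loss $\mathcal J_\theta$, it pays the excess risk $\cR(\widehat\fa;\theta)=\mathcal J_\theta(\widehat\fa)-\min_\fa\mathcal J_\theta(\fa)$. The minimizer is $\aopt(\theta)$. The true system is $\ts=[A_\star\ B_\star]$, and $\fa_\star=\aopt(\ts)$. In the linear quadratic regulator (LQR) problem, for example, $\fa$ is a feedback gain.

Unmarked norms are Euclidean or operator norms, and $\|v\|_M^2=v^\top Mv$. We identify $\theta$ with the vector of its stacked rows, and write $\cB(r)=\{\theta:\|\theta-\ts\|_F\le r\}$.

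\begin{asm}[Stability]\label{asm:stable}
The spectral radius of $A_\star$ is less than one.
\end{asm}

\begin{asm}[Smoothness]\label{asm:smooth}
There are $r_0,\mu,L_1,L>0$ such that, for $\theta\in\cB(r_0)$:
\begin{enumerate}
\item[(a)] $\cR(\fa;\theta)\ge\frac\mu2\|\fa-\aopt(\theta)\|^2$ for all $\fa$;
\item[(b)] $\|\nabla\aopt(\theta)\|\le L_1$ and $\|\nabla^2\aopt(\theta)\|\le L$;
\item[(c)] for $\|\fa-\fa_\star\|\le L_1r_0$, the Hessian $\nabla_\fa^2\cR(\fa;\theta)$ has norm at most $L$ and is $L$-Lipschitz in each of $\fa$ and $\theta$.
\end{enumerate}
\end{asm}
This follows from Assumption~3 of \cite{WSJ}, with $L$ the largest of the relevant constants there.

\subsection{Related Works}
\paragraph{Experiment Design and Control.}
The theorem and the algorithm studied here are due to \cite{WSJ}, which builds on \cite{WJ}. Certifying a design by the gradient of its objective is the idea behind the classical equivalence theorems \cite{KW,Puk}. Input design over spectra, and its equivalence theorem, are also classical \cite{Meh,GP}. Proposition~\ref{prop:cert}(a) is a statement of this kind. Our contribution is to base both finite-sample bounds on it.

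\paragraph{Non-Asymptotic Learning for Control.}
The van Trees inequality \cite{GL} is by now a standard route to lower bounds in control \cite{ZS}, and we follow it. The closest earlier arguments are those of Lee et al. In \cite{Lee23} they treat offline LQR under all energy-bounded policies, but bound the Fisher information in operator norm, which does not recover $\Phiopt$. In \cite{Lee26} they obtain a trace bound for partially observed linear quadratic control, given independent trajectories from a fixed policy whose Fisher information is Lipschitz. Upper bounds for task-directed exploration have been extended to episodic nonlinear systems \cite{WShJ,Lee24}. The algorithm of \cite{Lee24} avoids adaptivity by refitting on fresh episodes, and regularizes the task Hessian. A leading term with no $\log d$ factor appears there, and in \cite{Fuj} for white-noise inputs. These results do not cover \tople, which reuses all the data from one trajectory.

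\paragraph{Adaptive Regression.}
Classical theory asks that the normalized Gram matrix have a deterministic limit \cite{LW}. Shen et al.\ \cite{Shen} show, asymptotically, that stability in the direction of the target is enough. The left side of \eqref{eq:gap} is a matrix version of their measure of directional stability. We bound it by the suboptimality of the design. Lemma~\ref{lem:mart} is a known type of dimension-free inequality \cite{KS}, which we prove with the hyperbolic cosine as in \cite{Pin}.

\subsection{Organization}
Section~\ref{sec:results} states the algorithm and the theorem. Section~\ref{sec:cert} constructs $Q$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and can be read in either order.

\section{Summary of Results}\label{sec:results}

\subsection{Optimal Risk and Local Minimax Risk}
The \emph{model-task Hessian} is $\cH(\theta)=\nabla^2_{\theta'}\cR(\aopt(\theta');\theta)|_{\theta'=\theta}$. Let $H(\theta)$ be the sum of its $d_x$ diagonal blocks of size $d\times d$. With $\cH=\cH(\ts)$ and $H=H(\ts)$, set
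\[
f(\Gamma)=\tr\big(\cH(I_{d_x}\otimes\Gamma)^{-1}\big)=\tr(H\Gamma^{-1}),
\qquad
\Gamma_T(\pi;\theta)=\frac1T\,\E_{\theta,\pi}\sum_{t=1}^Tz_tz_t^\top ,
\]
where $f=+\infty$ on singular matrices.

\begin{defn}[Optimal Risk and Local Minimax Risk \cite{WSJ}]
\[
\Phiopt=\liminf_{T\to\infty}\inf_{\pi\in\Pi_{\gamma^2}}f\big(\Gamma_T(\pi;\ts)\big),
\qquad
\mathfrak M_T(r)=\inf_{\pi\in\Pi_{\gamma^2}}\inf_{\widehat\fa}\sup_{\theta\in\cB(r)}\E_{\theta,\pi}\,\cR(\widehat\fa;\theta).
\]
\end{defn}

\subsection{Experiment Design in Frequency Domain}
The vectors $z_t$ obey the lifted recursion
\[
z_{t+1}=\At_\theta z_t+\begin{bmatrix}w_t\\u_{t+1}\end{bmatrix},
\qquad\text{where}\quad
\At_\theta=\begin{bmatrix}A&B\\0&0\end{bmatrix};
\qquad\text{put}\quad
\Bt=\begin{bmatrix}0\\I\end{bmatrix}.
\]
We write this as $z=\cG_\theta(w,u)$, where the linear map $\cG_\theta$ sends a forcing sequence to the response from rest. For complex $\zeta$ with $|\zeta|=1$, let $R_\theta(\zeta)=(\zeta I-\At_\theta)^{-1}$ and $G_\theta(\zeta)=R_\theta(\zeta)\Bt$. We omit $\theta$ from all such symbols when $\theta=\ts$.

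\tople{} spends half of its power on white noise of variance $\sigma_u^2=\gamma^2/(2d_u)$. With $\Lambda=\operatorname{diag}(\sigma_w^2I,\sigma_u^2I)$, the time-averaged and stationary covariances due to noise are
\[
N_t(\theta)=\frac1t\sum_{s=1}^t\sum_{j=0}^{s-1}\At_\theta^j\Lambda(\At_\theta^j)^\top,
\qquad
N(\theta)=\sum_{j\ge0}\At_\theta^j\Lambda(\At_\theta^j)^\top .
\]
Thus $N=\operatorname{diag}\big(\sum_{j\ge0}A_\star^j(\sigma_w^2I+\sigma_u^2B_\star B_\star^\top)(A_\star^j)^\top,\ \sigma_u^2I\big)$. Let $\lambda=\lambda_{\min}(N)$. We assume $\lambda>0$, which is automatic if $\sigma_w,\gamma>0$. The excitation constant $\lambda^\star_{\mathrm{noise}}$ of \cite{WSJ} is defined by truncating this series, so $\lambda\ge\lambda^\star_{\mathrm{noise}}$.

The other half of the power goes to sinusoids. A \emph{spectrum} is a finitely supported map $U$ from the unit circle to Hermitian positive semidefinite $d_u\times d_u$ matrices, with $U(\bar\zeta)=\overline{U(\zeta)}$ and $\sum_\zeta\tr U(\zeta)\le\gamma^2/2$. Let $\cU$ be the set of spectra, and $\cU_k$ the set of those supported on the $k$th roots of unity. Define
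\[
W_\theta(U)=\sum_\zeta G_\theta(\zeta)U(\zeta)G_\theta(\zeta)^*,
\qquad
\Gamma(U)=N+W(U).
\]
Algorithm~\ref{alg} restates Algorithms 2--4 of \cite{WSJ}, with their variable $U$ divided by $k^2$. Epoch $i$ has length $T_i=k_0d_u2^i$, uses period $k_i=k_02^{\lfloor i/4\rfloor}$, and ends at time $\tau_i=T_0+\dots+T_i$. The estimate $\widehat\theta_i$ minimizes $\sum_{t=1}^{\tau_i}\|x_{t+1}-\theta z_t\|^2$.

\begin{algorithm}[h]
\caption{\tople{} \cite{WSJ}, with budget $\gamma^2$ and initial period $k_0\in\mathbb N$}\label{alg}
\begin{algorithmic}[1]
\State Set $U_0=0$. For $T_0$ steps play $u_t=\eta_t\sim\mathcal N(0,2\sigma_u^2I)$.
\For{$i=1,2,\dots$}
\State\label{line:design} Let $U_i$ minimize $F_i(U)=\tr\big(H(\widehat\theta_{i-1})\,[N_{T_i}(\widehat\theta_{i-1})+W_{\widehat\theta_{i-1}}(U)]^{-1}\big)$ over $\cU_{k_i}$.
\State By eigendecomposition, write $d_uU_i(\zeta)=\sum_{m=1}^{d_u}c_m(\zeta)c_m(\zeta)^*$ with $c_m(\bar\zeta)=\overline{c_m(\zeta)}$.
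\For{block $m=1,\dots,d_u$ and local time $s=1,\dots,T_i/d_u$}
\State Play $u_t=\widetilde u_t+\eta_t$, where $\widetilde u_t=\sum_\zeta\zeta^sc_m(\zeta)$ and $\eta_t\sim\mathcal N(0,\sigma_u^2I)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The $\eta_t$ are independent of each other and of $w$. Ties may be broken by any measurable rule. If a poor estimate leaves $F_i$ undefined, any $U_i\in\cU_{k_i}$ may be used.

\subsection{Task-Optimal Experiment Design}
The letter $C$ denotes a deterministic quantity that may change at each occurrence. It is bounded by a fixed polynomial in
\[
d,\quad \|A_\star\|_{\cH_\infty}:=\max_{|\zeta|=1}\|(\zeta I-A_\star)^{-1}\|,\quad \|B_\star\|,\quad \sigma_w,\quad \gamma,\quad 1/\lambda,\quad L_1,\quad L,\quad 1/r_0 .
\]
In the lower bound the polynomial may also involve $1/\mu$. In the upper bound it may also involve $k_0$, $\log(1/\delta)$ and $\log(n+2)$, where $n\le\log_2T$ is the index of the last epoch.

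\begin{thm}[Task-Optimal Experiment Design]\label{thm:main}
Suppose Assumptions~\ref{asm:stable} and~\ref{asm:smooth} hold.
\begin{enumerate}
\item Let $\delta\in(0,1)$ and run \tople{} to time $T=\tau_n\ge C$. With probability at least $1-\delta$,
\[
\cR\big(\aopt(\widehat\theta_n);\ts\big)\le 9\sigma_w^2\log\frac4\delta\cdot\frac{\Phiopt}{T}+\frac{C}{T^{3/2}} .
\]
The inputs satisfy $\E\sum_{t=1}^T\|u_t\|^2\le T\gamma^2$. Both statements remain true if Line~\ref{line:design} is replaced by $T_i$ Frank--Wolfe steps, and the algorithm then runs in polynomial time.
\item If $T\ge C$ and $r\ge r_T:=\sigma_w\sqrt{10d_\theta/(\lambda T)}$, then
\[
\mathfrak M_T(r)\ge\frac{\sigma_w^2}{16}\cdot\frac{\Phiopt}{T}-\frac{125L^3\sigma_w^4d_\theta^2}{(\lambda T)^2}.
\]
\end{enumerate}
\end{thm}

\begin{rem}[Comparison to the Original Statement]
Theorem~\ref{thm:main} implies Theorem~2.2 of \cite{WSJ}. In the formal version there (Theorems~6.2 and~6.6), the upper bound has the factor $480\log(72d_\theta/\delta)$. The lower bound has the factor $1/64$, a remainder of order $T^{-5/4}$, and squared radius $5d_\theta/(\lambda^\star_{\mathrm{noise}}T^{5/6})$, which is at least $r_T^2$ once $T\ge(2\sigma_w^2)^6$. As in \cite{WSJ}, burn-in times and remainders are polynomial in the problem parameters; we do not track or compare the degrees. Also as there, the algorithm is evaluated at the ends of epochs, and the running time treats $\cH(\cdot)$, $\aopt(\cdot)$ and eigendecomposition as available routines. For any other horizon $T$, one may stop at the last epoch end, which is at least $T/3$.
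\end{rem}

\begin{proof}[Proof Sketch]
Let $\Gs$ minimize $f$ over the matrices $\Gamma(U)$, and let $Q=\Gs^{-1}H\Gs^{-1}$. Both bounds concern the martingale $\sum_tw_tz_t^\top\Gs^{-1}$, measured in the seminorm of $\cH$. Its total conditional variance is $\sigma_w^2\sum_tz_t^\top Qz_t$. Optimality of $\Gs$ bounds the mean of this sum by $O(\sigma_w^2Tf(\Gs))$ under every policy. Integration by parts shows that the error of every decision is correlated with the martingale, which gives the lower bound. Under \tople, the least squares error is nearly $1/T$ times the martingale, which gives the upper bound.
\end{proof}

\section{A Certificate for the Optimal Design}\label{sec:cert}

\subsection{Smoothness of the Task and the Covariances}
Let $M=\nabla_\fa^2\cR(\fa_\star;\ts)$, so that $\mu I\preceq M\preceq LI$. Let $J=M^{1/2}\nabla\aopt(\ts)$, viewed as a linear map on $d_x\times d$ matrices. The gradient of $\cR(\cdot;\theta)$ vanishes at $\aopt(\theta)$, so the chain rule gives
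\[
\cH(\theta)=\nabla\aopt(\theta)^\top\,\nabla_\fa^2\cR(\aopt(\theta);\theta)\,\nabla\aopt(\theta)\succeq0
\qquad\text{on }\cB(r_0).
\]
In particular $\cH=J^\top J$. Each of the three factors is bounded and Lipschitz. Together with Taylor's theorem, this gives for $\epsilon=\|\theta-\ts\|_F\le\min\{1,r_0\}$
\begin{align}
\|H(\theta)-H\|&\le C\epsilon,\label{eq:Hlip}\\
\|M^{1/2}(\aopt(\theta)-\fa_\star)-J(\theta-\ts)\|&\le\tfrac12L^{3/2}\epsilon^2,\label{eq:lin}\\
\cR(\aopt(\theta);\ts)&\le\tfrac12\|J(\theta-\ts)\|^2+C\epsilon^3.\label{eq:quad}
\end{align}

For the dynamics, we use Plancherel's theorem in the following form. A stable linear filter started from rest has $\ell_2$ gain, on any horizon, at most the largest norm of its transfer function on the unit circle. This holds for each individual input sequence, however that sequence was generated. In particular, inverting $\zeta I-\At$ by blocks,
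\[
\|\cG\|\le h:=\max_{|\zeta|=1}\|R(\zeta)\|\le1+(1+\|B_\star\|)\|A_\star\|_{\cH_\infty}\le C .
\]
Also $\|\At\|\le h$, because $\At$ is a Fourier coefficient of $R(\zeta)=\sum_{j\ge0}\zeta^{-j-1}\At^j$.

\begin{lem}\label{lem:pert}
Let $\epsilon=\|\theta-\ts\|_F\le1/(2h)$. Then $\theta$ is stable, and for all $|\zeta|=|\zeta'|=1$, $U\in\cU$ and $t\ge1$,
\begin{gather*}
\|R_\theta(\zeta)-R(\zeta')\|\le2h^2(\epsilon+|\zeta-\zeta'|),\qquad \|\cG_\theta-\cG\|\le2h^2\epsilon,\\
\lambda I\preceq\Gamma(U)\preceq CI,\qquad \|N_t(\theta)+W_\theta(U)-\Gamma(U)\|\le C(\epsilon+1/t).
\end{gather*}
\end{lem}
\begin{proof}
For every system on the segment from $\ts$ to $\theta$, a Neumann series shows that the resolvent exists on the unit circle and has norm at most $2h$. No eigenvalue crosses the circle, so $\theta$ is stable. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives the first bound, and Plancherel's theorem gives the second.

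By Parseval's identity, $N(\theta)$ is the average of $R_\theta\Lambda R_\theta^*$ over the circle. Hence $N(\theta)$ and $W_\theta(U)$ have norm at most $C$ and lie within $C\epsilon$ of $N$ and $W(U)$. Also $\Gamma(U)\succeq N\succeq\lambda I$. Finally,
$t(N(\theta)-N_t(\theta))=\sum_{s=1}^t\At_\theta^sN(\theta)(\At_\theta^s)^\top$
is dominated by the average of $R_\theta N(\theta)R_\theta^*$, which has norm at most $C$.
\end{proof}

\subsection{The Certificate}
For $|\zeta|=1$ and $v\in\mathbb C^{d_u}$ with $\|v\|^2\le\gamma^2/2$, the \emph{atom} $(\zeta,v)$ is the spectrum $\frac12(vv^*\mathbf 1_{\zeta}+\bar v\bar v^*\mathbf 1_{\bar\zeta})$. Its image under $W$ is $\re[G(\zeta)vv^*G(\zeta)^*]$. By eigendecomposition, every spectrum is a convex combination of atoms. Therefore $\cK=\{\Gamma(U):U\in\cU\}$ is the convex hull of a compact set of matrices, and is compact. Fix a minimizer $\Gs=\Gamma(U_\star)$ of $f$ over $\cK$, and define
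\[
\Psi=f(\Gs),\qquad Q=\Gs^{-1}H\Gs^{-1}.
\]

\begin{prop}[Certificate]\label{prop:cert}\leavevmode
\begin{enumerate}
\item[(a)] $\tr(Q\Gamma)\le\Psi$ for every $\Gamma\in\cK$. In particular, $\tr Q\le\Psi/\lambda$.
\item[(b)] If $\pi\in\Pi_{\gamma^2}$ and $\epsilon=\|\theta-\ts\|_F\le1/(2h)$, then $\tr(Q\,\Gamma_T(\pi;\theta))\le(\sqrt3+C\epsilon)^2\,\Psi$.
\item[(c)] $\Phiopt\le\Psi\le3\Phiopt$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) The gradient of $f$ at $\Gs$ is $-Q$, and $\cK$ is convex. So $\tr(Q\Gamma)\le\tr(Q\Gs)=\Psi$. The second claim follows from $\Gs\succeq\lambda I$.

(b) Let $\alpha=\sqrt{\tr(QN)}$ and $\beta=\gamma\max_{|\zeta|=1}\|Q^{1/2}G(\zeta)\|$. Applied to an atom, (a) says that $\alpha^2+\|Q^{1/2}G(\zeta)v\|^2\le\Psi$. Maximizing over atoms gives $\alpha^2+\beta^2/2\le\Psi$, so $\alpha+\beta\le\sqrt{3\Psi}$ by Cauchy--Schwarz.

The square root of $\tr(Q\,\Gamma_T(\pi;\theta))$ is the seminorm $(\frac1T\E\sum_{t=1}^Tz_t^\top Qz_t)^{1/2}$ of the random sequence
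\[
z=\cG(w,0)+\cG(0,u)+(\cG_\theta-\cG)(w,u).
\]
The first term has covariance at most $N$ at each time, so its seminorm is at most $\alpha$. The second has seminorm at most $\beta$, by Plancherel's theorem for the filter $Q^{1/2}G$ and the power constraint. By Lemma~\ref{lem:pert} and (a), the third has seminorm at most
$\|Q\|^{1/2}\,2h^2\epsilon\,(d_x\sigma_w^2+\gamma^2)^{1/2}\le C\epsilon\sqrt\Psi$.
The triangle inequality proves (b).

(c) For $\Gamma\succ0$, Cauchy--Schwarz gives
\[
\Psi^2=\big\langle H^{1/2}\Gamma^{-1/2},\,H^{1/2}\Gs^{-1}\Gamma^{1/2}\big\rangle^2\le f(\Gamma)\,\tr(Q\Gamma).
\]
By (b) with $\epsilon=0$, every $\pi\in\Pi_{\gamma^2}$ therefore has $f(\Gamma_T(\pi;\ts))\ge\Psi/3$.

For the other inequality, write $U_\star$ as a convex combination of atoms and draw one atom $(\zeta,v)$ according to the weights. Draw $\chi$ uniformly from the unit circle, and play $u_t=\sqrt2\re(\chi\zeta^tv)+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\sigma_u^2I)$. Then $\E\|u_t\|^2\le\gamma^2$ at all times and on every system. On $\ts$, the response to the sinusoid is $\sqrt2\re(\chi\zeta^{t+1}G(\zeta)v)$ plus a geometrically decaying transient, so its second moment tends to $W(U_\star)$. The response to the noise is centered and independent of it, with covariance tending to $N$. Hence $\Gamma_T(\pi;\ts)\to\Gs$, and $\Phiopt\le\Psi$.
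\end{proof}

\subsection{The Martingale Associated with the Certificate}
For $D\in\R^{d\times m}$, the map $X\mapsto J(XD^\top)$ on $\R^{d_x\times m}$ has matrix $J(I\otimes D)$. Its squared Frobenius norm is $\tr(\cH(I\otimes DD^\top))=\tr(HDD^\top)$. Consequently,
\begin{equation}\label{eq:HS}
\|J(XD^\top)\|^2\le\|X\|_F^2\,\tr(HDD^\top),
\qquad
\E\|J(XD^\top)\|^2=\tr(HDD^\top).
\end{equation}
The first holds for every $X$, and the second for random $X$ with centered, uncorrelated entries of unit variance. Define
\[
\Sigma_T=\sum_{t=1}^Tz_tz_t^\top,\qquad S_T=\sum_{t=1}^Tw_tz_t^\top,\qquad Z_T=J(S_T\Gs^{-1}).
\]
Let $\cF_{t-1}$ be generated by $z_{1:t}$ and the learner's seed. Given $\cF_{t-1}$, the increment $Z_t-Z_{t-1}$ is a centered Gaussian vector. By \eqref{eq:HS} with $D=\Gs^{-1}z_t$,
\begin{equation}\label{eq:var}
\sum_{t=1}^T\E\big[\|Z_t-Z_{t-1}\|^2\,\big|\,\cF_{t-1}\big]=\sigma_w^2\tr(Q\Sigma_T).
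\end{equation}

\section{Lower Bound for Optimal Decision Making}\label{sec:lower}
We first show that, after the decision is projected onto a small ball, the risk dominates a fixed quadratic.

\begin{lem}\label{lem:proj}
Let $\kappa=1+2\sqrt{L/\mu}$, and suppose $\kappa r\le r_0$ and $L(1+\kappa L_1)r\le\mu/3$. Let $\widetilde\fa$ be the projection of $\fa$, in the norm $\|\cdot\|_M$, onto the $\|\cdot\|_M$-ball of radius $\rho=\sqrt L\,L_1r$ around $\fa_\star$. Then
\[
\cR(\fa;\theta)\ge\tfrac13\|\widetilde\fa-\aopt(\theta)\|_M^2\qquad\text{for all $\fa$ and all }\theta\in\cB(r).
\]
\end{lem}
\begin{proof}
The ball contains $\aopt(\theta)$, so $\|\widetilde\fa-\aopt(\theta)\|_M\le\min\{2\rho,\|\fa-\aopt(\theta)\|_M\}$. If $\|\fa-\aopt(\theta)\|\ge2\rho/\sqrt\mu$, Assumption~\ref{asm:smooth}(a) gives $\cR(\fa;\theta)\ge\frac12(2\rho)^2$, which suffices. Otherwise the segment from $\aopt(\theta)$ to $\fa$ stays within distance $\kappa L_1r$ of $\fa_\star$. Along it, Assumption~\ref{asm:smooth}(c) gives $\nabla_\fa^2\cR(\cdot;\theta)\succeq M-\frac\mu3I\succeq\frac23M$. Taylor's theorem then yields $\cR(\fa;\theta)\ge\frac13\|\fa-\aopt(\theta)\|_M^2$.
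\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
We may assume $\sigma_w>0$, and $r=r_T$ since $\mathfrak M_T$ is nondecreasing. For $T\ge C$, this radius is small enough that Lemma~\ref{lem:proj} and \eqref{eq:lin} apply, and that the bound in Proposition~\ref{prop:cert}(b) is at most $4\Psi$ on $\cB(r)$. Fix $\pi\in\Pi_{\gamma^2}$ and a decision $\widehat\fa$. Let $\widetilde\fa$ be its projection, and put
\[
\xi=M^{1/2}(\widetilde\fa-\fa_\star)-J(\theta-\ts).
\]
By Lemma~\ref{lem:proj}, \eqref{eq:lin} and the inequality $\|\xi-\xi'\|^2\ge\frac{15}{16}\|\xi\|^2-15\|\xi'\|^2$,
\begin{equation}\label{eq:reduce}
\cR(\widehat\fa;\theta)\ge\tfrac5{16}\|\xi\|^2-\tfrac54L^3r^4\qquad\text{for }\theta\in\cB(r).
\end{equation}

We now run the van Trees argument in the direction chosen by the certificate. Let $b=r/\sqrt{d_\theta}$. Draw the entries of $(\theta-\ts)/b$ independently from the density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, whose Fisher information is $\int_{-1}^115x^2\,dx=10$. The resulting prior $q$ is supported in $\cB(r)$. The entries of $\nabla\log q(\theta)$ are independent and centered, with variance $10/b^2=\lambda T/\sigma_w^2$.

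The policy does not depend on $\theta$. So, with respect to a measure free of $\theta$, the data and the seed have density $\ell_\theta=\exp(-\sum_{t=1}^T\|x_{t+1}-\theta z_t\|^2/2\sigma_w^2)$. The joint score is
\[
s=\nabla_\theta\log(q(\theta)\ell_\theta)=\nabla\log q(\theta)+\sigma_w^{-2}S_T .
\]
Given $\theta$, the martingale $S_T$ is square integrable and centered, so the two summands are uncorrelated. By \eqref{eq:HS}, \eqref{eq:var} and Proposition~\ref{prop:cert}(a,b),
\[
\E\|J(s\Gs^{-1})\|^2=\frac{T}{\sigma_w^2}\Big(\lambda\tr Q+\E_{\theta\sim q}\tr\big(Q\,\Gamma_T(\pi;\theta)\big)\Big)\le\frac{5T\Psi}{\sigma_w^2}.
\]
For fixed data and seed, $\xi$ is affine in $\theta$ with derivative $-J$, and $q\ell_\theta$ vanishes on the boundary of the cube. Integrating by parts in $\theta$ gives $\E[\xi\operatorname{vec}(s)^\top]=J$. Fubini's theorem applies because $\xi$ is bounded and $s$ is integrable. Therefore
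\[
\E\big\langle\xi,J(s\Gs^{-1})\big\rangle=\tr\big(J(I\otimes\Gs^{-1})J^\top\big)=\Psi .
\]
Cauchy--Schwarz and the last two displays give $\E\|\xi\|^2\ge\sigma_w^2\Psi/(5T)$. Averaging \eqref{eq:reduce} over the prior,
\[
\sup_{\theta\in\cB(r)}\E_{\theta,\pi}\cR(\widehat\fa;\theta)\ge\frac{\sigma_w^2\Psi}{16T}-\frac54L^3r_T^4 .
\]
Since $\Psi\ge\Phiopt$, this is the claim.
\end{proof}

\section{Upper Bound for \tople}\label{sec:upper}
Throughout this section the system is $\ts$ and $T=\tau_n$. The schedule satisfies $k_i\le CT_i^{1/4}$ and $1/k_i\le CT_i^{-1/4}$, and $\tau_{i-1}\ge T_i/2$ for $i\ge1$. Since the $T_i$ double, $\sum_{i\le j}T_i^{a}\le C\tau_j^{a}$ for $a\in\{\frac14,\frac12,\frac34\}$.

\subsection{The Covariates Follow the Chosen Designs}
We use the Hanson--Wright inequality \cite{RV} in this form. If $y$ is a centered Gaussian vector, $D$ is a fixed square matrix and $\delta'\le1/2$, then with probability at least $1-\delta'$,
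\begin{equation}\label{eq:HW}
|y^\top Dy-\E\,y^\top Dy|\le c\,\|\operatorname{Cov}(y)\|\,\|D\|_F\log(2/\delta'),
\end{equation}
where $c$ is a universal constant.

\begin{lem}\label{lem:cov}
However the spectra $U_i\in\cU_{k_i}$, $i\ge1$, are chosen, with probability at least $1-\delta/4$,
\[
\Big\|\Sigma_{\tau_j}-\sum_{i=0}^jT_i\,\Gamma(U_i)\Big\|\le C\tau_j^{5/8}\qquad\text{for all }j\le n .
\]
\end{lem}
\begin{proof}
Fix $\tau=\tau_j$. We split $z=p+y+e$ into a periodic part, the noise response $y=\cG(w,\eta)$, and a transient. Let $P,Y,E$ be the $\tau\times d$ matrices whose rows are $p_t^\top,y_t^\top,e_t^\top$.

\emph{Periodic part.} Put $p_t=0$ and $\widetilde u_t=0$ for $t\le T_0$. At local time $s$ of block $m$ in epoch $i\ge1$, put $p_t=\sum_\zeta\zeta^{s+1}G(\zeta)c_m(\zeta)$. Within the block this sequence is real, has period $k_i$, and obeys $p_{t+1}=\At p_t+\Bt\widetilde u_{t+1}$. By orthogonality of the sequences $(\zeta^s)_s$, the average of $p_tp_t^\top$ over a period is $\sum_\zeta G(\zeta)c_m(\zeta)c_m(\zeta)^*G(\zeta)^*$. These averages sum over $m$ to $d_uW(U_i)$, and each block consists of whole periods. Hence
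\[
P^\top P=\sum_{i\le j}T_iW(U_i),\qquad\text{and}\qquad\|p_t\|^2\le k_id_u\tr W(U_i)\le Ck_i\ \text{ in epoch }i .
\]

\emph{Transient.} The sequence $e=z-y-p$ is the image under $\cG$ of the forcing $\At p_t+\Bt\widetilde u_{t+1}-p_{t+1}$. This forcing vanishes unless $t+1$ opens a block of some epoch $i\ge1$, and then it equals $\At(p_t-p_{t+k_i})$. Each epoch has $d_u$ blocks, so
\[
\|E\|_F^2\le C\sum_{i\le j}k_i\le C\tau^{1/4}.
\]

\emph{Noise.} Let $\mathcal V\subseteq\R^\tau$ consist of the sequences that vanish in epoch $0$ and have period $k_i$ within each block of each epoch $i\ge1$. This subspace is deterministic, has dimension at most $d_u\sum_{i\le j}k_i\le C\tau^{1/4}$, and contains every column of $P$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto it.

The vector $y=(y_1,\dots,y_\tau)$ does not depend on the chosen spectra. It is centered Gaussian, and $\|\operatorname{Cov}(y)\|\le h^2\max\{\sigma_w^2,2\sigma_u^2\}\le C$. Thus $\E\|\Pi_{\mathcal V}Y\|_F^2\le C\tau^{1/4}$. Also, $\E\,Y^\top Y$ equals $\tau N_\tau(\ts)$ plus a positive semidefinite term due to the doubled input variance in epoch $0$. That term has trace at most $h^2T_0\gamma^2$. By Lemma~\ref{lem:pert} with $U=0$, it follows that $\|\E\,Y^\top Y-\tau N\|\le C$.

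Each entry of $Y^\top Y$ is a quadratic form in $y$ with $\|D\|_F=\sqrt\tau$. So is $\|\Pi_{\mathcal V}Y\|_F^2$, with $\|D\|_F=\sqrt{d\dim\mathcal V}$. Apply \eqref{eq:HW} to these $d^2+1$ forms for each $j\le n$, with $\delta'=\delta/(4(d^2+1)(n+1))$. With probability at least $1-\delta/4$, for all $j$,
\[
\|Y^\top Y-\tau N\|\le C\sqrt\tau,\qquad\|\Pi_{\mathcal V}Y\|_F^2\le C\tau^{1/4}.
\]

\emph{Combining the parts.} On this event $\|P\|_F,\|Y\|_F\le C\sqrt\tau$. Hence $P^\top Y=P^\top\Pi_{\mathcal V}Y$ has norm at most $C\tau^{5/8}$, and so do $P^\top E$, $Y^\top E$ and $E^\top E$. Expanding $\Sigma_\tau=(P+Y+E)^\top(P+Y+E)$ proves the lemma.
\end{proof}

\subsection{Euclidean Norm Estimation}
\begin{lem}\label{lem:mart}
Let $g_1,\dots,g_T$ be adapted random vectors, each centered Gaussian given the past. Put $X_t=\sum_{s\le t}g_s$ and $V_t=\sum_{s\le t}\E[\|g_s\|^2\mid\cF_{s-1}]$. For $\nu\ge0$ and $\delta'\in(0,1)$,
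\[
\mathbb P\big(V_T\le\nu\ \text{ and }\ \|X_T\|^2>2\nu\log(2/\delta')\big)\le\delta' .
\]
\end{lem}
\begin{proof}
If $V_T=0$ then $X_T=0$ almost surely, so assume $\nu>0$. For $a>0$, the function $\phi(x)=\cosh(a\|x\|)$ is smooth. Its Hessian has eigenvalues $a^2\cosh(a\|x\|)$ and $a\sinh(a\|x\|)/\|x\|$, so $\nabla^2\phi\preceq a^2\phi I$. For a centered Gaussian $g$ and $s\in(0,1]$, Gaussian integration by parts gives
\[
\frac{d}{ds}\E\,\phi(x+\sqrt s\,g)=\frac12\E\tr\big(\operatorname{Cov}(g)\nabla^2\phi(x+\sqrt s\,g)\big)\le\frac{a^2}2\,\E\|g\|^2\;\E\,\phi(x+\sqrt s\,g).
\]
Thus $\E\,\phi(x+g)\le\phi(x)\exp(a^2\E\|g\|^2/2)$, and $\phi(X_t)e^{-a^2V_t/2}$ is a supermartingale starting at $1$. Take $a^2=2\log(2/\delta')/\nu$. On the event in question, its final value is at least $\frac12\exp(a\|X_T\|-a^2\nu/2)>1/\delta'$. Markov's inequality finishes the proof.
\end{proof}

Apply this lemma to $S_{\tau_j}$ for each $j\le n$, with $\delta'=\delta/(4(n+1))$. On the event of Lemma~\ref{lem:cov}, the total conditional variance is $d_x\sigma_w^2\tr\Sigma_{\tau_j}\le C\sigma_w^2\tau_j$. Recall also that $\Gamma(U_i)\succeq\lambda I$. We obtain an event $\mathcal E$ of probability at least $1-\delta/2$ on which the conclusion of Lemma~\ref{lem:cov} holds and, for all $j\le n$ with $\tau_j\ge C$,
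\begin{equation}\label{eq:crude}
\Sigma_{\tau_j}\succeq\frac{\lambda\tau_j}2I,\qquad
\|S_{\tau_j}\|_F\le C\sigma_w\sqrt{\tau_j},\qquad
\|\widehat\theta_j-\ts\|_F=\|S_{\tau_j}\Sigma_{\tau_j}^{-1}\|_F\le\frac C{\sqrt{\tau_j}} .
\end{equation}

\subsection{Optimality of Inputs}
We recall the Frank--Wolfe guarantee \cite[Theorem~1]{Jag}. Let $F$ be convex on a compact convex set. Suppose that, for any two points $U,U'$ of the set, the second derivative of $s\mapsto F(U+s(U'-U))$ is at most $K$ on $[0,1]$. Then $m\ge1$ Frank--Wolfe steps, with step sizes $\frac22,\frac23,\frac24,\dots$, return a feasible point whose value is within $2K/(m+2)$ of the minimum. The method does not need to know $K$.

\begin{lem}\label{lem:design}
On $\mathcal E$, for either implementation of Line~\ref{line:design} and all $0\le i\le n$,
\[
f(\Gamma(U_i))\le\Psi+C\big(\Psi T_i^{-1/4}+T_i^{-1/2}\big).
\]
\end{lem}
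\begin{proof}
We have $f\le\tr(H)/\lambda\le C$ on $\cK$. This proves the claim for epochs with $T_i\le C$, including $i=0$. For the remaining epochs, \eqref{eq:crude} gives $\|\widehat\theta_{i-1}-\ts\|_F\le CT_i^{-1/2}$. By Lemma~\ref{lem:pert}, the matrix inverted in $F_i(U)$ is then within $CT_i^{-1/2}\le\lambda/2$ of $\Gamma(U)$. With \eqref{eq:Hlip}, this shows
\[
|F_i(U)-f(\Gamma(U))|\le CT_i^{-1/2}\qquad\text{for all }U\in\cU .
\]
The inverted matrix is affine in $U$ and lies between $\frac\lambda2I$ and $CI$, and $0\preceq H(\widehat\theta_{i-1})\preceq CI$. So $F_i$ is convex with $K\le C$, and the Frank--Wolfe error is at most $C/T_i$. For either implementation, therefore,
\[
f(\Gamma(U_i))\le f(\Gamma(U'))+CT_i^{-1/2}\qquad\text{for every }U'\in\cU_{k_i}.
\]
Choose $U'$ by moving the frequency of each atom of $U_\star$ to a nearest $k_i$th root of unity. Each frequency moves by at most $4/k_i$, so $\|\Gamma(U')-\Gs\|\le CT_i^{-1/4}$ by Lemma~\ref{lem:pert}. Since $\Gamma(U')\succeq\lambda I$, we get $\Gs\preceq(1+CT_i^{-1/4})\Gamma(U')$. Hence $f(\Gamma(U'))\le(1+CT_i^{-1/4})\Psi$.
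\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}
\paragraph{Two scalar bounds.}
Work on $\mathcal E$. Let $\Gh=\Sigma_T/T$ and $\overline\Gamma=\sum_{i\le n}(T_i/T)\Gamma(U_i)$, which lies in $\cK$. Lemma~\ref{lem:cov} gives $\|\Gh-\overline\Gamma\|\le CT^{-3/8}$. Since $\overline\Gamma\succeq\lambda I$ and $T\ge C$,
\[
\Gh\preceq(1+CT^{-3/8})\overline\Gamma,\qquad \Gh^{-1}\preceq(1+CT^{-3/8})\overline\Gamma^{-1}.
\]
Combine the first inequality with Proposition~\ref{prop:cert}(a), and the second with Lemma~\ref{lem:design} and the convexity of $f$. This gives
\begin{equation}\label{eq:two}
\tr(Q\Gh)\le\Psi+C\Psi T^{-3/8},\qquad f(\Gh)\le\Psi+C\big(\Psi T^{-1/4}+T^{-1/2}\big).
\end{equation}

\paragraph{Reduction to the martingale.}
Let $D=(\Gh^{-1}-\Gs^{-1})\Gh^{1/2}$. Then $DD^\top=\Gh^{-1}-2\Gs^{-1}+\Gs^{-1}\Gh\Gs^{-1}$, and so
\begin{equation}\label{eq:gap}
\tr(HDD^\top)=\big(f(\Gh)-\Psi\big)+\big(\tr(Q\Gh)-\Psi\big).
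\end{equation}
By \eqref{eq:two}, this is at most $C(\Psi T^{-1/4}+T^{-1/2})$, whether or not $\Gh$ is close to $\Gs$. The least squares error satisfies
\[
T\,J(\widehat\theta_n-\ts)=J(S_T\Gh^{-1})=Z_T+J\big(S_T\Gh^{-1/2}D^\top\big).
\]
By \eqref{eq:crude}, $\|S_T\Gh^{-1/2}\|_F^2\le C\sigma_w^2T$. So \eqref{eq:HS} and $\frac12\|a+b\|^2\le\|a\|^2+\|b\|^2$ give
\begin{equation}\label{eq:ls}
\frac12\|J(\widehat\theta_n-\ts)\|^2\le\frac{\|Z_T\|^2}{T^2}+\frac{C\sigma_w^2}{T}\big(\Psi T^{-1/4}+T^{-1/2}\big).
\end{equation}

\paragraph{Concluding the risk bound.}
For $T\ge C$, \eqref{eq:var} and \eqref{eq:two} bound the total conditional variance of $Z_T$ on $\mathcal E$ by $\nu=\frac54\sigma_w^2\Psi T$. Apply Lemma~\ref{lem:mart} with $\delta'=\delta/2$. With probability at least $1-\delta$, the event $\mathcal E$ holds and
\[
\|Z_T\|^2\le\tfrac52\sigma_w^2\Psi T\log(4/\delta).
\]
Enlarge the burn-in so that $CT^{-1/4}\le\frac12$ in \eqref{eq:ls}, and note that $\log(4/\delta)\ge1$. Then \eqref{eq:quad}, \eqref{eq:crude} and \eqref{eq:ls} yield
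\[
\cR\big(\aopt(\widehat\theta_n);\ts\big)\le3\sigma_w^2\log\frac4\delta\cdot\frac\Psi T+\frac C{T^{3/2}} .
\]
The stated bound follows from $\Psi\le3\Phiopt$.

\paragraph{Power.}
Epoch $0$ uses expected energy $T_0\gamma^2$. In epoch $i\ge1$, orthogonality gives $\sum_t\|\widetilde u_t\|^2=T_i\sum_\zeta\tr U_i(\zeta)\le T_i\gamma^2/2$. Each $\eta_t$ is centered and independent of $\widetilde u_t$, so the noise adds $T_i\gamma^2/2$ in expectation. Summing over epochs gives the power bound.

\paragraph{Running time.}
A Frank--Wolfe step computes a gradient of $F_i$ and minimizes a linear function over $\cU_{k_i}$. The minimum is attained at an atom, which is found by solving one $d_u\times d_u$ Hermitian eigenvalue problem at each of the $k_i\le T$ frequencies. There are at most $T$ such steps in all. The rest of the algorithm is least squares and matrix arithmetic of size polynomial in $T$ and $d$. \qed

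\section{Conclusion}
Both halves of the task-optimal exploration theorem follow from the first-order optimality condition of one design problem. Two questions suggest themselves.
\begin{itemize}
\item The factor $3$ in Proposition~\ref{prop:cert} comes from the power that \tople{} spends on white noise and from the correlation that feedback can create between inputs and disturbances. Would a certificate for a design problem over feedback policies give matching leading constants?
\item The identity \eqref{eq:gap} does not involve the dynamics. Can it be used to remove the sample splitting and the Hessian regularization from the nonlinear algorithm of \cite{Lee24}?
\end{itemize}

\end{document}
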